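# Beyond weak dependence: A sharp Hölder threshold for inference on intraday patterns from stationary records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daily curves are often consecutive pieces of one long record, and centering them removes their common level. We determine when centering makes weak dependence assumptions unnecessary in the dense-sparse two-sample problem of Wilk and Holzmann (2026). Suppose that each record is strictly stationary with finite variance, has a trivial remote past, and is Hölder continuous of order $\beta$ with a square-integrable constant. If $\beta>1/2$, then for almost every length of the day the centered difference estimator is asymptotically Gaussian in $C[0,1]$ at rate $\sqrt n$. For non-zero records and a convergent normalization, the multiplier bootstrap band is then asymptotically exact. No mixing condition is needed, and long memory is allowed. The exponent is sharp, including the endpoint. We construct a bounded record with $\beta=1/2$ such that, for every length of the day in $[1,2]$, the limit theorem fails and the coverage falls below any prescribed positive value along a subsequence. The construction uses integers without large prime factors.

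**Keywords:** functional time series, long memory, multiplier bootstrap, smooth numbers, uniform confidence bands

## 1 Introduction

A weather station records temperature without interruption, and daily curves arise from cutting this record at midnight. Warm and cold spells shift many consecutive curves at once. Wilk and Holzmann (2026) compare the mean curves of two such samples, one observed densely and the other sparsely. Their confidence bands become much narrower when the difference $\delta$ of the means is replaced by $\Delta=\delta-\int_0^1\delta$, since the daily level then drops out. Their theory does not use this cancellation: the limit for $\Delta$ is deduced from a central limit theorem (CLT) in $C[0,1]$ for the uncentered curves. We ask how much dependence centering can absorb.

For independent curves, Hölder continuity of any positive order, with a square-integrable constant, implies the CLT in $C[0,1]$ (Jain and Marcus, 1975). Extensions under mixing conditions are given by Dette, Kokot and Aue (2020), Dette, Dierickx and Kutta (2023) and Kutta and Kokoszka (2025). Such results for uncentered curves necessarily exclude a level with long memory.

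On the other hand, finitely many periodic regression coefficients can be estimated at rate $\sqrt n$ under long memory (Yajima, 1991). Closest to our work, Peligrad and Wu (2010) show that the Fourier transform of a regular stationary sequence with finite variance is asymptotically normal at almost every frequency. Cerovecki and Hörmann (2017) extend this to Hilbert-valued sequences. These theorems fix one frequency. A uniform band involves all harmonics of the day at once, and for the sequence of daily curves the sample mean always corresponds to frequency zero.

We make two contributions. First, for stationary records with trivial remote past and Hölder exponent $\beta>1/2$, we prove the CLT for the centered estimator for almost every length of the day. In this model we also prove validity of the bootstrap for noisy, discretely observed curves, which Wilk and Holzmann investigate by simulation. The proof adapts the martingale approximation of Peligrad and Wu and adds a maximal inequality over the harmonics.

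Second, and this is our main result, the statement is false for every $\beta\le 1/2$. For a single length of the day, counterexamples are easy to find. The difficulty is to find one record which defeats an entire interval of lengths. We use sets of integers that are nearly invariant under multiplication, a device familiar from Marstrand's (1970) counterexample to Khinchin's conjecture; see also Rudin (1964) on Riemann sums.

Section 2 introduces the record model. Section 3 describes the procedure and states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Daily curves cut from one record

Given a process $X=(X(s))_{s\in\mathbb R}$ and a length $\tau>0$ of the day, we consider the curves

$$Z_i(t)=X\big(\tau(i-1+t)\big),\qquad t\in[0,1],\quad i\ge1. \tag{1}$$

Equivalently, the day has length one and $\tau$ is the speed at which the weather evolves.

**Assumption 1 (Record of order $\beta$).** The process $X$ is centered and strictly stationary with finite variance. For some $\beta\in(0,1]$ and a random variable $V$ with $\mathbb EV^2<\infty$,
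$$|X(s)-X(u)|\le V|s-u|^\beta,\qquad s,u\in[0,1].$$
With $\mathcal F_u=\sigma(X(s):s\le u)$, the remote past $\bigcap_u\mathcal F_u$ is trivial.

The last condition involves no rate. It holds for all strongly mixing processes and for all causal functionals of Brownian or Poisson noise. It implies that $X$ has a spectral density $f$, which we normalize by
$$\mathbb E[X(0)X(s)]=\int e(xs)f(x)\,dx,\qquad e(x)=\exp(2\pi\mathrm i x).$$
A Gaussian record has a trivial remote past if $\int(1+x^2)^{-1}\log f(x)\,dx>-\infty$.

For example, the Gaussian record with $f(x)=|x|^{-2d}(1+x^2)^{-2}$, $0<d<1/2$, satisfies Assumption 1 with $\beta=1$. Its average over $n$ days has standard deviation of order $n^{d-1/2}$. Thus the uncentered curves do not satisfy the CLT.

## 3 Inference for the centered difference without weak dependence

### 3.1 The estimator and the multiplier bootstrap

The sparse and the dense sample consist of the observations
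$$Y^{[s]}_{i,j}=\mu^{[s]}(t_j^{[s]})+Z_i^{[s]}(t^{[s]}_j)+\epsilon^{[s]}_{i,j},\qquad Y^{[d]}_{k,l}=\mu^{[d]}(t_l^{[d]})+Z_k^{[d]}(t^{[d]}_l)+\epsilon^{[d]}_{k,l},$$
for $i\le n$ and $k\le m$, at deterministic design points. The mean functions are continuous. The curves are cut as in (1) from two independent records $X^{[s]}$ and $X^{[d]}$. The errors are centered, independent of each other and of the records, and have uniformly bounded sub-Gaussian norms.

We write $\|\cdot\|$ for the supremum norm and $\Pi g=g-\int_0^1g$. Put $\delta=\mu^{[s]}-\mu^{[d]}$ and $\Delta=\Pi\delta$. Let $\mathcal S^{[s]}$ and $\mathcal S^{[d]}$ be linear smoothers of the form $\mathcal Sg(t)=\sum_jw_j(t)g(t_j)$, with continuous deterministic weights. The estimators of Wilk and Holzmann are
$$\hat\mu^{[d]}=\mathcal S^{[d]}\bar Y^{[d]},\qquad \hat\delta=\mathcal S^{[s]}\big(\bar Y^{[s]}-\hat\mu^{[d]}\big),\qquad \hat\mu^{[s]}=\hat\delta+\hat\mu^{[d]},\qquad \hat\Delta=\Pi\hat\delta .$$

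For the bootstrap, let $\xi_i=b_n^{-1/2}(W_i+\dots+W_{i+b_n-1})$, where the $W_j$ are independent standard normal variables, independent of the data. Let $(\xi_k')$ be an independent sequence of the same form with block length $b_m$. The bootstrap version of $T_n=\sqrt n(\hat\Delta-\Delta)$ is
$$T_n^*=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,\Pi\mathcal S^{[s]}\big(Y_i^{[s]}-\hat\mu^{[s]}\big)+\frac{\sqrt n}{m}\sum_{k=1}^m\xi_k'\,\Pi\mathcal S^{[s]}\mathcal S^{[d]}\big(Y_k^{[d]}-\hat\mu^{[d]}\big).$$
Given a positive continuous normalization $\hat\sigma$ computed from the data, let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\|T_n^*/\hat\sigma\|$. The band is $\hat\Delta\pm\hat q\hat\sigma/\sqrt n$, and its coverage is
$$\mathrm{cov}_n=\mathbb P\big(\|T_n/\hat\sigma\|\le\hat q\big).$$

**Assumption 2 (Smoothers and block lengths).** We have $n/m\to\lambda\in[0,\infty)$, $b_n\to\infty$ and $b_n/n\to0$. Moreover:

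- (S1) The weights of each smoother sum to one, and their absolute values sum to at most $C_0$. They vanish at design points further from $t$ than $h$, respectively $h_d$, where $h,h_d\to0$.
- (S2) $\sqrt n\,\|\mathcal S^{[s]}\delta-\delta\|\to0$ and $\sqrt n\,\|\mathcal S^{[d]}\mu^{[d]}-\mu^{[d]}\|\to0$.
- (S3) For both smoothers, $\mathbb E\|\mathcal S\epsilon\|\to0$ uniformly over vectors $\epsilon$ with independent centered entries of sub-Gaussian norm at most one.

Conditions (S1)–(S3) hold under the assumptions on the means, designs, weights and bandwidths in Theorem 1 of Wilk and Holzmann (2026). This follows from their Section S2, which builds on Berger, Hermann and Holzmann (2024). Their block length is of order $n^{1/3}$.

### 3.2 Asymptotic normality and confidence bands

For a record with spectral density $f$ define
$$\Gamma_\tau(t,u)=\frac1\tau\sum_{k\ne0}f(k/\tau)\cos\big(2\pi k(t-u)\big). \tag{2}$$
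Let $\mathcal G(0,\Gamma)$ denote a centered Gaussian process with covariance kernel $\Gamma$.

**Theorem 1 (CLT and bootstrap for almost every length of the day).** *Suppose that both records satisfy Assumption 1 with $\beta>1/2$. There is a Lebesgue null set, depending only on the laws of the records, such that for every $\tau>0$ outside this set the following holds under Assumption 2.*

*(i) In $C[0,1]$,*
$$\sqrt n(\hat\Delta-\Delta)\overset{D}{\longrightarrow}\mathcal G\big(0,\Gamma_\tau^{[s]}+\lambda\Gamma_\tau^{[d]}\big).$$

*(ii) If $X^{[s]}$ is not identically zero and $\hat\sigma$ converges uniformly in probability to a deterministic, positive, continuous function, then $\mathrm{cov}_n\to1-\alpha$.*

**Remark 2 (Studentization).** The variance in (2) is constant over the day. Hence the choice $\hat\sigma\equiv1$ gives the same band as studentization by the true long-run standard deviation. Positivity of this standard deviation, which Wilk and Holzmann assume, is automatic for almost every $\tau$ if $X^{[s]}$ is not zero.

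**Remark 3 (The null set is needed).** Take a Gaussian record with $f(x)=\big||x|-1\big|^{-1/2}(1+x^2)^{-2}$ and $\tau=1$. It satisfies Assumption 1 with $\beta=1$. The first Fourier coefficient of $n^{-1/2}\sum_{i\le n}Z_i$ is Gaussian with variance tending to infinity.

**Remark 4 (Gaussian records).** For Gaussian records, part (i) holds for every $\beta>0$. We prove this at the end of Section A.2.

### 3.3 Failure at the exponent one half

In view of Remark 4 and the Jain–Marcus theorem, one might expect the restriction $\beta>1/2$ to be technical. It is not.

**Theorem 5 (Sharpness).** *Impose Assumption 2 with $b_n=o(\sqrt n)$, let $X^{[d]}=0$, and fix $\alpha,\eta\in(0,1)$ and $\beta\in(0,1/2]$. There are a bounded record $X^{[s]}$, satisfying Assumption 1 with exponent $\beta$ and a deterministic $V$, and a sequence $n_k\to\infty$, such that the following holds for every $\tau\in[1,2]$.*

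*(i) If $\beta=1/2$, then $\sqrt n(\hat\Delta-\Delta)$ is not tight in $C[0,1]$. Moreover,*
$$\limsup_{k\to\infty}\mathrm{cov}_{n_k}\le\eta$$
*for every normalization with $\mathbb P(\max\hat\sigma/\min\hat\sigma\le1/\eta)\to1$.*

*(ii) If $\beta<1/2$, then $\sqrt{n_k}\,\|\hat\Delta-\Delta\|\to\infty$ in probability. Moreover, $\mathrm{cov}_{n_k}\to0$ whenever $\max\hat\sigma/\min\hat\sigma$ is bounded in probability.*

In particular, if $\delta$ is constant, the test for a constant difference rejects with asymptotic probability at least $1-\eta$ along $(n_k)$.

**Remark 6 (The mechanism).** In our example, the variance of $n^{-1/2}\sum_{i\le n}\Pi Z_i(t)$ is bounded uniformly in $n$, $t$ and $\tau\in[1,2]$. The failure comes from narrow peaks at random times of the day.

To see how they arise, superpose periodic signals with random periods, scaled to total variance one. A peak of width $1/N$ survives averaging over $n$ days if $N$ frequencies of one signal match harmonics of the day. This requires the period to be tuned to a precision of about $1/(Nn)$. If each signal has only one such tuning, about $Nn$ signals are needed, and each is too weak to matter.

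We give each signal a set $R$ of integer frequencies containing $\{ka:N<k\le2N\}$ for at least $|R|/4$ different integers $a$. A typical frequency then serves many tunings. This raises the peaks by a factor of order $\sqrt N$, which exactly offsets the amplitude $N^{-1/2}$ permitted by the exponent $1/2$.

## 4 Conclusion and discussion

For stationary records with a trivial remote past, centering makes dependence conditions unnecessary for almost every length of the day precisely when the Hölder exponent exceeds $1/2$. At and below this value, further assumptions are needed, and bounded pointwise variances are not enough.

Our model treats one unbroken record per sample and requires stationarity in continuous time. It does not cover a persistent component whose amplitude depends on the time of day, since centering does not remove such a component. We also do not determine how fast $\sqrt n\|\hat\Delta-\Delta\|$ can grow, for $\beta<1/2$, on a set of day lengths of positive measure.

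## Appendix A: Proofs

### A.1 Auxiliary results

For a record $X$ and the curves (1), put
$$G_n=n^{-1/2}\sum_{i=1}^n\Pi Z_i,\qquad G_n^*=n^{-1/2}\sum_{i=1}^n\xi_i\Pi Z_i.$$
Let $\omega(g,h)$ be the modulus of continuity of $g$. By (S1),
$$\|\mathcal Sg\|\le C_0\|g\|,\qquad\|\mathcal S^{[s]}g-g\|\le C_0\,\omega(g,h),\qquad\Pi\mathcal S=\Pi\mathcal S\Pi, \tag{A.1}$$
and the middle bound holds for $\mathcal S^{[d]}$ with $h_d$. With $b=b_n$ and $I_j=\{1\le i\le n:j-b<i\le j\}$ we have
$$\sum_{i=1}^n\xi_iu_i=b^{-1/2}\sum_{j=1}^{n+b-1}W_j\sum_{i\in I_j}u_i,\qquad\sum_j|I_j|=nb. \tag{A.2}$$
For fixed real $u_i$, the variable $n^{-1/2}\sum_i\xi_iu_i$ is normal with variance
$$Q(u)=\frac1n\sum_{i,i'\le n}\Big(1-\frac{|i-i'|}b\Big)_+u_iu_{i'}. \tag{A.3}$$

We use two classical results.

**Translation representation** (Lax and Phillips, 1967, Chapter II). Let $(\mathcal U_s)$ be a strongly continuous unitary group on a separable Hilbert space $\mathcal H$. Let $\mathcal H_0$ be a closed subspace such that the spaces $\mathcal U_s\mathcal H_0$ increase in $s$, have intersection $\{0\}$ and have dense union. Then $\mathcal H$ is isometric to $L^2(\mathbb R;\mathcal K)$ for a separable Hilbert space $\mathcal K$. Under this isometry $\mathcal U_s$ is translation to the right by $s$, and $\mathcal H_0$ is $L^2((-\infty,0];\mathcal K)$.

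**Littlewood–Offord inequality** (Kleitman, 1970; see Bollobás, 1986, §4). Let $v_1,\dots,v_l$ be vectors of norm at least $y$ in a normed space, and let $\chi_j$ be independent uniform signs. Then $\sum_j\chi_jv_j$ lies in a given open ball of radius $y$ with probability at most $2^{-l}\binom l{\lfloor l/2\rfloor}\le l^{-1/2}$.

**Lemma A.1.** *Under Assumption 2, with $\varrho_n=(b_n/n)^{1/2}+(b_m/m)^{1/2}$, we have in the supremum norm*
$$T_n=\Pi\mathcal S^{[s]}G_n^{[s]}-\sqrt{n/m}\;\Pi\mathcal S^{[s]}\mathcal S^{[d]}G_m^{[d]}+o_{\mathbb P}(1),$$
$$T_n^*=\Pi\mathcal S^{[s]}G_n^{[s]*}+\sqrt{n/m}\;\Pi\mathcal S^{[s]}\mathcal S^{[d]}G_m^{[d]*}+o_{\mathbb P}(1)+O_{\mathbb P}(\varrho_n)\big(\|G_n^{[s]}\|+\|G_m^{[d]}\|\big).$$

*Proof.* By (S2) and (S3), up to terms of order $o_{\mathbb P}(n^{-1/2})$,
$$\hat\mu^{[d]}-\mu^{[d]}=\mathcal S^{[d]}\bar Z^{[d]},\qquad\hat\delta-\delta=\mathcal S^{[s]}\bar Z^{[s]}-\mathcal S^{[s]}\mathcal S^{[d]}\bar Z^{[d]}.$$
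With (A.1) this gives the first expansion. It also gives, for both samples,
$$\sqrt n\,\|\Pi(\hat\mu-\mu)\|\le C\big(\|G_n^{[s]}\|+\|G_m^{[d]}\|\big)+o_{\mathbb P}(1).$$
In $T_n^*$ write $Y_i-\hat\mu=Z_i+\epsilon_i-(\hat\mu-\mu)$. The last term contributes the stated remainder, because $\sum_i\xi_i=O_{\mathbb P}(\sqrt{nb_n})$ and $\sum_k\xi_k'=O_{\mathbb P}(\sqrt{mb_m})$.

Given the multipliers, the entries of $n^{-1/2}\sum_i\xi_i\epsilon_i$ are independent, with sub-Gaussian norms at most $C(n^{-1}\sum_i\xi_i^2)^{1/2}=O_{\mathbb P}(1)$. Their contribution is $o_{\mathbb P}(1)$ by (S3). The same applies to the dense sample. ∎

### A.2 Proof of Theorem 1

Consider one record satisfying Assumption 1. We make its curves periodic by setting
$$\tilde Z_i(t)=\Pi Z_i(t)-(t-\tfrac12)\big(Z_i(1)-Z_i(0)\big).$$
The correction telescopes over consecutive days. Its contribution to $G_n$ is therefore $O(n^{-1/2})$ in quadratic mean. By (A.2), its contribution to $G_n^*$ is $O(b_n^{-1/2})$.

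For periodic functions with mean zero let $\|g\|_\gamma^2=\sum_{k\ne0}|k|^{2\gamma}|\hat g(k)|^2$. For $k\ne0$, the $k$-th Fourier coefficient of $\sum_{i\le n}\tilde Z_i$ is
$$c_{n,k}=\int_0^nX(\tau u)e(-ku)\,du+\frac{X(\tau n)-X(0)}{2\pi\mathrm ik}.$$
Let $F_T(x)=\sin^2(\pi Tx)/(\pi^2Tx^2)$ be the Fejér kernel on $\mathbb R$.

**Lemma A.2 (Martingale approximation).** *Let $0<\gamma<\beta$. For almost every $\tau$ there is a stationary ergodic sequence of martingale differences $D_i$, with values in the real periodic functions of mean zero, such that $\mathbb E\|D_1\|_\gamma^2<\infty$ and*
$$\mathbb E\Big\|\sum_{i=1}^n(\tilde Z_i-D_i)\Big\|_\gamma^2=o(n).$$
*The Fourier coefficients $D_{1,k}$, $k\neq 0$, are orthogonal, with $\mathbb E|D_{1,k}|^2=f(k/\tau)/\tau$.*

*Proof.* *Step 1: a single harmonic.* Realize $X$ on the path space $C(\mathbb R)$. Let $\mathcal H$ be the space of centered, complex, square-integrable functionals, let $\mathcal H_0$ consist of those which are $\mathcal F_0$-measurable, and let $\mathcal U_s$ be the time shift. The shifts are strongly continuous because bounded continuous functionals are dense. Since the remote past is trivial, the translation representation applies.

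Let $X(0)$ correspond to $y\in L^2((-\infty,0];\mathcal K)$, and let $v(x)=\int y(w)e(xw)\,dw$ in the sense of Plancherel. Then $X(s)$ has transform $e(xs)v(x)$, so that $f=\|v\|_{\mathcal K}^2$ is a spectral density. If $X\ne0$, then $f>0$ almost everywhere, since the Fourier transform of a non-zero $L^2$ function on a half-line vanishes only on a null set.

Let $M_x(T)\in\mathcal H$ correspond to $w\mapsto e(-xw)\mathbf 1_{(0,T]}(w)v(x)$. By Plancherel's theorem,
$$\frac1T\,\mathbb E\Big|\int_0^TX(s)e(-xs)\,ds-M_x(T)\Big|^2=\int F_T(z-x)\,\|v(z)-v(x)\|_{\mathcal K}^2\,dz.$$
The right side tends to zero at every $L^2$-Lebesgue point $x$ of $v$. For almost every $\tau$, all points $k/\tau$ with $k\ne0$ are of this kind. Put
$$D_{i,k}=\tau^{-1}\big(M_{k/\tau}(i\tau)-M_{k/\tau}((i-1)\tau)\big).$$
This variable corresponds to $\tau^{-1}e(-kw/\tau)\mathbf 1_{((i-1)\tau,i\tau]}(w)v(k/\tau)$. The support shows that it is a martingale difference for $(\mathcal F_{i\tau})$. As $e(-kw/\tau)$ has period $\tau$, the sequence is stationary and has the asserted covariances. It is ergodic because translation by $\tau$ fixes no non-zero element of $L^2(\mathbb R;\mathcal K)$. We obtain
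$$\mathbb E\Big|c_{n,k}-\sum_{i\le n}D_{i,k}\Big|^2=o(n). \tag{A.4}$$
Two stationary martingale difference sequences whose sums differ by $o(\sqrt n)$ in $L^2$ coincide. Hence $D_{i,-k}=\overline{D_{i,k}}$.

*Step 2: all harmonics.* We claim that for almost every $\tau$,
$$\sum_{k\ne0}|k|^{2\gamma}\sup_nn^{-1}\mathbb E|c_{n,k}|^2<\infty. \tag{A.5}$$
Fix $\gamma<\gamma'<\beta$. Integrating $\mathbb E|X(u)-X(0)|^2\le C\min(u^{2\beta},1)$ against $u^{-1-2\gamma'}$ shows that $g(x)=|x|^{2\gamma'}f(x)$ is integrable. Let $g^\star$ be its Hardy–Littlewood maximal function, so that $\sup_TF_T*g\le Cg^\star$. The spectral representation gives
$$n^{-1}\mathbb E|c_{n,k}|^2=\int\Big(\frac{\tau x}k\Big)^2F_n(\tau x-k)f(x)\,dx.$$
For $|\tau x|\le2|k|$ we use $(\tau x/k)^2\le4|\tau x/k|^{2\gamma'}$. For $|\tau x|>2|k|$ the factor multiplying $f$ is at most $k^{-2}$. Therefore
$$\sup_nn^{-1}\mathbb E|c_{n,k}|^2\le C_\tau|k|^{-2\gamma'}\big(g^\star(k/\tau)+k^{-2}\big).$$
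By the weak type inequality, the set $\{x:g^\star(kx)>z\}$ has measure at most $C/(|k|z)$. For a bounded interval $I$ and $0<r<1$ this yields $\int_Ig^\star(kx)^r\,dx\le C_{I,r}|k|^{-r}$. Choose $r<1$ with $r(1+2\gamma'-2\gamma)>1$. Then
$$\int_I\Big(\sum_{k\ne0}|k|^{2\gamma-2\gamma'}g^\star(kx)\Big)^r dx\le C_{I,r}\sum_{k\ne0}|k|^{-r(1+2\gamma'-2\gamma)}<\infty,$$
which proves (A.5).

Set $D_i=\sum_{k\ne0}D_{i,k}e(k\,\cdot)$. By (A.4), $\mathbb E|D_{1,k}|^2\le\sup_nn^{-1}\mathbb E|c_{n,k}|^2$. The lemma now follows from (A.4), (A.5) and dominated convergence. ∎

*Proof of Theorem 1.* Choose $1/2<\gamma<\beta$, so that $\|g\|\le C\|g\|_\gamma$ by the Cauchy–Schwarz inequality. Let $r(l)=o(l)$ be the expectation in Lemma A.2 for $l$ summands. By (A.2),
$$\mathbb E\Big\|n^{-1/2}\sum_{i\le n}\xi_i(\tilde Z_i-D_i)\Big\|_\gamma^2=\frac1{nb}\sum_jr(|I_j|)\longrightarrow0.$$
Thus we may replace $\Pi Z_i$ by $D_i$ in both $G_n$ and $G_n^*$. In either sum, discarding the harmonics $|k|>K$ causes a mean squared error of $\sum_{|k|>K}|k|^{2\gamma}\mathbb E|D_{1,k}|^2$ in the norm $\|\cdot\|_\gamma$. This tends to zero as $K\to\infty$, uniformly in $n$. It therefore suffices to treat finitely many harmonics.

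For these, the CLT for stationary ergodic martingale differences (Billingsley, 1961) applies. Hence $G_n$ converges in distribution to $\mathcal G(0,\Gamma_\tau)$.

The bootstrap sum is conditionally Gaussian. It remains to show that $Q(d)\to\mathbb Ed_1^2$ in probability for real, stationary, ergodic, square-integrable martingale differences $d_i$. Suppose first that $|d_i|\le c$. The diagonal in (A.3) converges by the ergodic theorem. The remaining terms, grouped by their larger index, form a martingale with variance at most $4c^4b/n\to0$.

In general, approximate $d_i$ by
$$d_i'=d_i\mathbf 1\{|d_i|\le c\}-\mathbb E\big[d_i\mathbf 1\{|d_i|\le c\}\mid\mathcal F_{(i-1)\tau}\big].$$
The claim follows because $Q^{1/2}$ is a seminorm and $\mathbb EQ(d-d')=\mathbb E(d_1-d_1')^2\to0$ as $c\to\infty$. So the conditional law of $G_n^*$ converges weakly, in probability, to that of $\mathcal G(0,\Gamma_\tau)$.

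Apply this to both records. By tightness and (A.1), the smoothers in Lemma A.1 can be removed at cost $o_{\mathbb P}(1)$. Independence of the samples gives (i), as well as the same conditional limit for $T_n^*$.

For (ii), enlarge the null set so that $f^{[s]}(1/\tau)>0$. The limit is then a non-zero centered Gaussian element of $C[0,1]$. Its weighted supremum norm has a continuous distribution function which is strictly increasing on $[0,\infty)$. Hence $\hat q$ converges in probability to the corresponding quantile, and (ii) follows. ∎

*Proof of Remark 4.* With any $0<\gamma<\beta$, the argument above gives convergence of $G_n$ in $L^2[0,1]$. By (A.5), Parseval's identity and the bound on the telescoping correction,
$$\int_0^{1-u}\mathbb E|G_n(t+u)-G_n(t)|^2\,dt\le Cu^{2\gamma},\qquad 0<u\le1/2.$$
The integrand does not depend on $t$, because $X$ is stationary. Since $G_n$ is Gaussian and integrates to zero, Kolmogorov's criterion gives tightness in $C[0,1]$. We conclude by Lemma A.1 as before. ∎

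### A.3 A record with peaks at one scale

In this section $c$, $C$ and $C_1$ are absolute positive constants. The symbols $O$ and $o$ refer to $n\to\infty$ with $N$ and $L$ fixed, and are uniform in $\tau\in[1,2]$. We assume $b_n=o(\sqrt n)$.

**Lemma A.3.** *Fix integers $N\ge2$ and $L\ge1$. For every sufficiently large $n$ there is a stationary, symmetric, finitely dependent process $X$, with $|X|\le1$ and Lipschitz constant at most $32N$, which has the following properties for all $\tau\in[1,2]$.*

*(a) For all sample sizes $\nu$ and all $t,u\in[0,1]$,*
$$\mathbb EG_\nu(t)^2\le C,\qquad\mathbb E\|G_\nu\|\le CN,\qquad\mathbb E\,\omega(G_\nu,u)\le CN\sqrt u.$$

*(b) For every $g\in C[0,1]$,*
$$\mathbb P\Big(\|G_n+g\|\le\tfrac1{10}\sqrt{N/L}\Big)\le CL^{-1/2}.$$

*(c) $\mathbb E\|G_\nu^*\|\le C\sqrt{\log N}$ for $\nu=n$, and for all $\nu$ beyond a threshold which does not depend on $\tau$.*

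*Proof.* *Step 1: the frequencies.* Call an integer smooth if it has no prime factor larger than $2N$. For $x\ge1$, let $\psi(x)$ count the smooth integers in $(x,2x]$. Removing powers of two shows that $\psi(x)$ equals the number of odd smooth integers up to $2x$. So $\psi$ is nondecreasing and $1\le\psi(x)\le(2+\log_2x)^{2N}$. It cannot double at every step along the powers of $2N$. Hence there is an $M$ with $\psi(2NM)\le2\psi(M)$.

Let $A$ be the set of smooth integers in $(M,2M]$, and put
$$R=\{ka:N<k\le2N,\ a\in A\}\subset(NM,4NM].$$
All elements of $R$ are smooth, so
$$|R|\le\psi(NM)+\psi(2NM)\le4|A|. \tag{A.6}$$

*Step 2: the process.* Fix a twice continuously differentiable probability density, supported in $[1/8,2]$ and positive on $[1/5,3/2]$. Let $\zeta_j$ have this density, let $\phi_j$ be uniform on $[0,1]$, and let $\chi_j$ be uniform signs, all independent. With $J=\lceil LNn/|A|\rceil$ put
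$$B_j(s)=\Big(\frac2{J|R|}\Big)^{1/2}\sum_{r\in R}\cos\big(2\pi r(\zeta_js/M+\phi_j)\big),\qquad U=\sum_{j=1}^J\chi_jB_j,\qquad U_{-j}=U-\chi_jB_j.$$
Then $\sup_s|B_j(s)|=O(n^{-1/2})$. The process $U$ is stationary with variance one and covariance function
$$\rho(s)=|R|^{-1}\sum_{r\in R}\mathbb E\cos(2\pi r\zeta_1s/M).$$
Two integrations by parts give $|\rho(s)|\le C(Ns)^{-2}$, so that $\sum_{i\in\mathbb Z}|\rho(i\tau)|\le C$. For $s\in\mathbb R$ write $s_i=s+(i-1)\tau$. For a finite index set $I$ and coefficients $|u_i|\le2$ independent of $B_j$, we obtain
$$\mathbb E\Big(\sum_{i\in I}u_iB_j(s_i)\Big)^2\le C|I|/J. \tag{A.7}$$

To obtain finite dependence, take a Poisson process on $\mathbb R$ of rate $n^{-3/2}$. Attach to each of its points $x$ an independent copy $U^x$ of $U$. Let $Y(s)=\sin U^x(s)$, where $x$ is the last point in $(s-n^2,s]$, and let $Y(s)=0$ if there is none. Finally put
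$$X=K*Y,\qquad K=16N\,\mathbf 1_{[-1/(32N),\,1/(32N)]}.$$
This process is stationary, symmetric, finitely dependent, bounded by one and $32N$-Lipschitz.

With probability $1-o(1)$, one Poisson point governs all of $[-1,2n+1]$. In statements about probabilities at sample size $n$, we may therefore replace $Y$ by $\sin U$.

*Step 3: proof of (a).* The sum $\sum_{i\in I}\sin U(s_i)$ is odd in the signs. Flipping $\chi_j$ changes it by $\pm2\sum_{i\in I}\cos U_{-j}(s_i)\sin B_j(s_i)$. Apply the Efron–Stein inequality to the signs, and use $|\sin x-x|\le|x|^3$ and (A.7). This gives
$$\mathbb E\Big(\sum_{i\in I}\sin U(s_i)\Big)^2\le C|I|+O(n^{-2})|I|^2. \tag{A.8}$$
For $Y$, condition on the Poisson points and group the indices by their governing point. The group sums are independent and centered. Two indices $i,i'$ belong to the same group with probability at most $\exp(-|i-i'|n^{-3/2})$. So the expected sum of squared group sizes is at most $(1+2n^{3/2})|I|$. For large $n$ we conclude that
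$$\mathbb E\Big(\sum_{i\in I}Y(s_i)\Big)^2\le C_1|I|\qquad\text{for all }I\text{ and }s. \tag{A.9}$$
By (A.8), the same bound holds for $\sin U$ when $|I|\le n$.

Let $H(s)=\nu^{-1/2}\sum_{i\le\nu}Y(s_i)$. Then $\mathbb EH(s)^2\le C_1$ and $G_\nu=\Pi[(K*H)(\tau\,\cdot)]$. The first bound in (a) follows from Jensen's inequality. The other two follow from
$$\|G_\nu\|\le CN\|H\|_{L^2[-1,3]},\qquad\omega(G_\nu,u)\le CN\sqrt u\,\|H\|_{L^2[-1,3]}.$$

*Step 4: resonant summands.* For a bounded function $y$ on $\mathbb R$ define
$$\Phi y=\Pi\Big[n^{-1/2}\sum_{i=0}^{n-1}(K*y)(\tau(i+\cdot))\Big].$$
Thus $G_n=\Phi Y$ and $\|\Phi y\|\le2\sqrt n\sup|y|$. Call $j$ resonant if
$$|\zeta_j\tau-M/a|\le(24Nn)^{-1}\qquad\text{for some }a\in A.$$
The corresponding intervals for $\zeta_j$ have centers in $[1/4,1]$ and are disjoint for large $n$. Hence the set $\mathcal J$ of resonant indices has a binomial size with mean between $cL$ and $CL$.

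Fix a resonant $j$ and its $a$. For every $r\in R$ we have $|r\zeta_j\tau/M-r/a|\le1/(6n)$. Choose $t_0\in[0,1)$ with $t_0+a\phi_j\in\mathbb Z$, and consider
$$\sum_{i=0}^{n-1}\cos\big(2\pi r(\zeta_j\tau(i+t_0)/M+\phi_j)\big).$$
If $a$ divides $r$, each phase is within $2\pi/6$ of a multiple of $2\pi$, and the sum is at least $n/2$. There are at least $N$ such $r$. If $a$ does not divide $r$, then $r\zeta_j\tau/M$ is at distance at least $1/(2M)-1/(6n)$ from $\mathbb Z$, and the sum is $O(1)$.

All frequencies of $B_j$ lie in $[N/8,8N]$. So convolution with $K$ multiplies each term by a factor in $[2/\pi,1]$, and the integral subtracted by $\Pi$ is $O(1/n)$. By (A.6),
$$\Phi B_j(t_0)\ge\frac N\pi\Big(\frac{2n}{J|R|}\Big)^{1/2}-o(1)\ge\frac1\pi\Big(\frac N{2L}\Big)^{1/2}-o(1).$$
Put $\kappa=\exp(-1/2)$. Since $\kappa/(\pi\sqrt2)>1/8$, for large $n$ we have
$$\kappa\|\Phi B_j\|\ge\tfrac18\sqrt{N/L},\qquad j\in\mathcal J. \tag{A.10}$$

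*Step 5: proof of (b).* Let $U'=\sum_{j\notin\mathcal J}\chi_jB_j$. Expand $\sin U$ around $U'$, and replace $\cos U'$ by $\cos U_{-j}$ in the $j$-th linear term. This yields
$$\Phi(\sin U)=\Phi(\sin U')+\sum_{j\in\mathcal J}\chi_j\Phi(B_j\cos U_{-j})+O\big(|\mathcal J|^2n^{-1/2}\big).$$
The summands of $U_{-j}$ are independent, centered and uniformly $O(n^{-1/2})$. Expanding their characteristic functions gives, uniformly in $s$ and $u$,
$$\mathbb E\big[(\cos U_{-j}(s)-\kappa)(\cos U_{-j}(u)-\kappa)\big]=\kappa^2\big(\cosh\rho(s-u)-1\big)+o(1).$$
We have $\cosh\rho-1\le|\rho|$, and $U_{-j}$ is independent of $(\zeta_j,\phi_j)$. Conditionally on $(\zeta_j,\phi_j)$, the second moment of
$$n^{-1/2}\sum_{i\le n}B_j(s_i)\big(\cos U_{-j}(s_i)-\kappa\big)$$
is therefore at most $O(n^{-2})\sum_{i,i'\le n}\big(|\rho((i-i')\tau)|+o(1)\big)=o(1)$. Since $K\le16N$, integration over $s\in[-1,3]$ shows that
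$$\mathbb E\big[\|\Phi(B_j(\cos U_{-j}-\kappa))\|\;\big|\;\zeta_j,\phi_j\big]=o(1),$$
uniformly in $(\zeta_j,\phi_j)$. Resonance of $j$ depends only on $\zeta_j$, and $\mathbb E|\mathcal J|\le CL$. Hence
$$\Phi(\sin U)=\Phi(\sin U')+\kappa\sum_{j\in\mathcal J}\chi_j\Phi B_j+o_{\mathbb P}(1).$$
Condition on everything except the resonant signs. By (A.10) and the Littlewood–Offord inequality, the probability in (b) is at most $\mathbb E\min(1,|\mathcal J|^{-1/2})+o(1)$, uniformly in $g$. Chebyshev's inequality for $|\mathcal J|$ bounds this by $CL^{-1/2}$ for large $n$.

*Step 6: proof of (c).* Given $Y$, the variable $H^*(s)=\nu^{-1/2}\sum_{i\le\nu}\xi_iY(s_i)$ is normal with variance
$$Q_s=\sum_{|l|<b_\nu}\Big(1-\frac{|l|}{b_\nu}\Big)\hat\gamma_{|l|},\qquad\hat\gamma_l=\frac1\nu\sum_{i\le\nu-l}Y(s_i)Y(s_{i+l}).$$
By (A.2) and (A.9), $\mathbb EQ_s\le C_1$. We claim that
$$\sup_{s\in[-1,3],\ \tau\in[1,2]}\mathbb P(Q_s>2C_1)\to0, \tag{A.11}$$
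both for $\nu=n\to\infty$ and for $\nu\to\infty$ with $n$ fixed. As $b_\nu=o(\sqrt\nu)$, it suffices in each case to bound $\operatorname{Var}\hat\gamma_l$ by a multiple of $1/\nu$, uniformly in $l$, $s$ and $\tau$.

In the second case, each product in $\hat\gamma_l$ is independent of all but at most $Cn^2$ of the others. This gives the bound.

In the first case replace $Y$ by $\sin U$, which preserves $\mathbb EQ_s\le C_1$. Passing from $U$ to $U_{-j}$ changes $\hat\gamma_l$ by
$$\frac{\chi_j}n\sum_{i\le n}u_iB_j(s_i)+O(1/n),$$
where the $|u_i|\le2$ are functions of $U_{-j}$. The Efron–Stein inequality and (A.7) give $\operatorname{Var}\hat\gamma_l=O(1/n)$. This proves (A.11).

Now put $z=2\sqrt{C_1\log N}$. The normal tail on $\{Q_s\le2C_1\}$ and the Cauchy–Schwarz inequality on its complement give
$$\mathbb E\big[|H^*(s)|\mathbf 1\{|H^*(s)|>z\}\big]\le C/N+\big(C_1\mathbb P(Q_s>2C_1)\big)^{1/2}.$$
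Since
$$\|G_\nu^*\|\le2z+32N\int_{-1}^3|H^*(s)|\mathbf 1\{|H^*(s)|>z\}\,ds,$$
part (c) follows from (A.11). ∎

### A.4 Proof of Theorem 5

Constants may now depend on $C_0$ and $\beta$.

*The record.* If $\beta=1/2$, let $L_k=L$ be a large constant. If $\beta<1/2$, let $L_k=k$. Starting from a large $N_1$, we choose integers $N_k$ and $n_k$ and independent processes $X_k$ recursively, and put $a_k=N_k^{-\beta}$. Given $N_k$, choose $n_k>n_{k-1}$ so large that

1. Lemma A.3 provides a process $X_k$ for $(N_k,L_k,n_k)$;
2. part (c) of the lemma holds at $\nu=n_k$ for $X_1,\dots,X_{k-1}$;
3. $N_k(\sqrt h+\varrho_n)\le1/k$ at $n=n_k$.

Then choose $N_{k+1}\ge2N_k$ with $a_{k+1}\le\frac12\min(a_k,1/n_k)$. In particular $\sum_{l>k}a_l\le1/n_k$. Define
$$X^{[s]}=\sum_{k\ge1}a_kX_k.$$
This process is bounded, centered and stationary. As the $N_k$ grow at least geometrically,
$$|X^{[s]}(s)-X^{[s]}(u)|\le\sum_kN_k^{-\beta}\min\big(2,32N_k|s-u|\big)\le C|s-u|^\beta.$$
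By finite dependence, an event in the remote past is independent of every event determined by finitely many $X_k$ on a bounded time interval. The latter events generate the $\sigma$-field of all the $X_k$. So the remote past is trivial, and Assumption 1 holds.

*The estimation error.* Fix $\tau\in[1,2]$ and let $n=n_k$. Write $G_{n,l}$ and $G^*_{n,l}$ for the sums formed from $X_l$. The estimator is linear, so
$$T_n=a_k\Pi\mathcal S^{[s]}G_{n,k}+g_k$$
with $g_k$ independent of $X_k$. By (A.1), Lemma A.3(a) and condition 3,
$$\mathbb E\|\Pi\mathcal S^{[s]}G_{n,k}-G_{n,k}\|\le CN_k\sqrt h\to0. \tag{A.12}$$
Put $\Lambda_k=N_k^{1/2-\beta}/(20\sqrt{L_k})$. This sequence is a positive constant if $\beta=1/2$, and tends to infinity if $\beta<1/2$. Lemma A.3(b), applied conditionally on $g_k$, gives
$$\mathbb P\big(\|T_{n_k}\|\le\Lambda_k\big)\le CL_k^{-1/2}+o(1),\qquad k\to\infty. \tag{A.13}$$
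For $\beta<1/2$ this is the asserted divergence.

For $\beta=1/2$, suppose that $(T_n)$ were tight. Changing the sign of $X_k$ preserves the law of $T_{n_k}$. Taking the difference of the two versions and using (A.12), we find that $(a_kG_{n_k,k})_k$ is tight. It tends to zero pointwise in probability by Lemma A.3(a), and hence uniformly. This contradicts Lemma A.3(b) with $g=0$ as soon as $CL^{-1/2}<1$.

*The bootstrap quantile.* Put $\Sigma=\sum_la_l\sqrt{\log N_l}$. This sum is finite, and it can be made arbitrarily small by increasing $N_1$. Lemma A.3(c) for $l\le k$ and the trivial bound for $l>k$ give
$$\mathbb E\|G_{n_k}^{[s]*}\|\le C\Sigma+2n_k^{-1/2}.$$
In the same way, Lemma A.3(a) gives $\mathbb E\|G_{n_k}^{[s]}\|\le CN_k$. By condition 3, the remainder for $T^*_{n_k}$ in Lemma A.1 is $o_{\mathbb P}(1)$.

Let $\hat q_0$ be the conditional $(1-\alpha)$-quantile of $\|T_{n_k}^*\|$. Two applications of Markov's inequality show that for fixed $x>0$,
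$$\mathbb P(\hat q_0>x)\le\alpha^{-1}\mathbb P\big(\|T_{n_k}^*\|>x\big)\le\frac{C\Sigma}{\alpha x}+o(1). \tag{A.14}$$

*The coverage.* Since $\hat q\le\hat q_0/\min\hat\sigma$, the band can contain $\Delta$ only if
$$\|T_{n_k}\|\le\hat q_0\,\frac{\max\hat\sigma}{\min\hat\sigma}.$$
For $\beta<1/2$, the right side is bounded in probability by (A.14), while the left side diverges. This proves (ii).

For $\beta=1/2$, use (A.13) and (A.14) with $x=\eta/(20\sqrt L)$ to obtain
$$\limsup_{k\to\infty}\mathrm{cov}_{n_k}\le\frac C{\sqrt L}+\frac{C\Sigma\sqrt L}{\alpha\eta}.$$
Choose first $L$ and then $N_1$ so that the right side is at most $\eta$. None of these choices depends on $\tau$, which proves (i). ∎
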